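\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Rh}{\widehat R}

\title{How Much Noise Imbalance Does Iterative MDL Estimation of the
Number of Sources Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unequal sensor noise levels make the classical Minimum Description
Length (MDL) estimator of the number of sources inconsistent. Fishler
and Poor treated these levels as unknown parameters and proposed to
fit them by a low-complexity iteration, a variant of principal axis
factoring. Each iteration reduces a least squares cost, but this does
not say when the resulting estimator is correct.

This paper finds the imbalance that the iteration tolerates when the
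largest leverage $\mu$ of a sensor in the signal subspace is below
$1/10$. Let $\rho$ be the range of the noise levels divided by the
weakest signal eigenvalue. If $\rho<1$, a number of iterations
logarithmic in the number of snapshots gives a consistent estimator.
The convergence rate depends only on $\mu$. The constant $1$ cannot be
improved. For every signal correlation matrix with $\mu\le1/100$, one
noisy sensor with $\rho>1$ forces more than $(\rho-1)^3/(20\mu)$
iterations. For every $\rho>1$ there are also large uniform linear
arrays, receiving two correlated sources, on which the estimator
asymptotically reports a number of sources proportional to the number
of sensors, however long the iteration is run. Finally, the least
squares cost can have spurious strict local minima at arbitrarily small
leverage. Both examples persist under small perturbations.
\end{abstract}

\section{Introduction}

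\subsection{Motivation}

Most subspace methods for sensor arrays need the number of sources as
an input. The MDL estimator of Wax and Kailath \cite{WK} obtains it
from the eigenvalues of the sample correlation matrix, assuming that
all sensors are equally noisy. Fishler and Poor \cite{FP} dropped this
assumption. Since the resulting likelihood is expensive to maximize,
they replaced its maximizer by the output of an iteration that
alternates between an eigendecomposition and a correction of the noise
levels. They showed that the least squares (LS) cost does not increase
along the iteration. They then inferred convergence to a local minimum,
and treated the limit as the LS estimate. No restriction is placed on
the noise levels. We ask how much of this conclusion can be turned into
a theorem.

Related work falls into three groups. The first concerns the iteration
itself. Apart from the re-estimation of a common noise floor, it is the
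classical principal axis method for LS factor analysis \cite{Harman}.
Versions of it have been studied for direction finding \cite{Liao} and
as alternating minimization \cite{CFZ}. The closest recovery guarantee
known to us is that of Zhang, Cai and Wu \cite{ZCW} for HeteroPCA, a
similar iteration that starts by deleting the diagonal. It requires the
product of the leverage and the condition number of the signal matrix
to be small. Zhou and Chen \cite{ZC} removed the dependence on the
condition number by adding deflation to the algorithm.

The second group uses convex programming. Saunderson {\em et al.}\
\cite{SCPW} proved that trace minimization recovers the decomposition
of an exact correlation matrix whenever the leverage is below $1/2$;
see also \cite{LS}. The third group studies stationary points.
Regularized incoherent matrix completion from enough random entries has
no spurious local minima \cite{GLM}, whereas the likelihood equations
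of factor analysis can have many roots \cite{GPRS}.

These results do not determine the imbalance at which the estimator of
\cite{FP} breaks down. We show that, for leverage below $1/10$, the
worst-case threshold is exactly the weakest signal eigenvalue. Below it
we prove geometric convergence, with no deflation and no dependence on
the condition number. Above it we give a lower bound on the number of
iterations, and an example in which no number of iterations suffices.
All of our negative results have leverage below $1/2$, so the number of
sources is identifiable in each of them.

\subsection{Problem Formulation}

An array of $p$ sensors receives $q$ sources, $1\le q<p$. We observe
$N$ independent, identically distributed, zero-mean snapshots with
finite fourth moments and correlation matrix
\[
 R=L+\diag(\sigma_1^2,\ldots,\sigma_p^2),\qquad L=AR_sA^H .
\]
The steering matrix $A$ has rank $q$, the source correlation matrix
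$R_s$ is positive definite, and $\sigma_i^2>0$. The sample correlation
matrix $\Rh$ satisfies $\|\Rh-R\|=O_P(N^{-1/2})$. Throughout,
$\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is the $i$th
coordinate vector, and $\osc(x)=\max_ix_i-\min_ix_i$.

Let $\lambda$ be the smallest nonzero eigenvalue of $L$, and let $\Pi$
be the orthogonal projector onto the range of $L$. The {\em leverage}
and the {\em imbalance} are
\[
 \mu=\max_i\Pi_{ii},\qquad
 \rho=\osc(\sigma_1^2,\ldots,\sigma_p^2)/\lambda .
\]
The leverage is called coherence in \cite{SCPW}. It does not depend on
the source powers. It is at least $q/p$, with equality for orthogonal
steering vectors whose entries have unit modulus.

\subsection{The Iterative MDL Estimator}

For each order $k\in\{0,\ldots,p-1\}$, the algorithm of \cite{FP}
starts from $w=0$ and repeats the following step. Form
$M=\Rh-\diag(w)$. Let $P$ project onto eigenvectors belonging to the
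$p-k$ smallest eigenvalues of $M$, with ties broken arbitrarily. Let
$\nu$ be the mean of these eigenvalues, and put $Q=I-P$. The signal
estimate is $\widehat L=Q(M-\nu I)$, and the new vector $w^+$ is the
diagonal of $\Rh-\widehat L-\nu I$. Equivalently,
\begin{equation}\label{step}
 F=P(M-\nu I),\qquad h_i=F_{ii},\qquad w^+=w+h .
\end{equation}
Note that $\sum_ih_i=0$. The estimated noise levels are $\nu+w_i^+$,
and the fitted correlation matrix is
$R_k=\widehat L+\nu I+\diag(w^+)$. We call
\[
 \|\Rh-R_k\|=\|F-\diag(h)\|
\]
the {\em residual}. After one or more iterations at each order, the
estimator is
\begin{equation}\label{mdl}
 \hat q=\arg\min_k\Big\{N\log\det R_k+N\tr(R_k^{-1}\Rh)
 +\tfrac12k(2p-k)\log N\Big\}.
\end{equation}
A fit that is not positive definite is discarded. The safeguard of
\cite{FP} that reuses a better fit from a lower order makes no
difference below, since the copy carries a larger penalty.

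\begin{lemma}\label{l:mdl}
The following hold for any choice of the numbers of iterations.
(i) For each $c>0$, the probability that \eqref{mdl} selects an order
with residual at least $c$ tends to zero as $N\to\infty$.
(ii) If the residual at order $k$ is $O_P(N^{-1/2})$, then
$\Pr(\hat q>k)\to0$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{a:basic}.\end{IEEEproof}

We follow the iteration through the uncorrected noise levels
$\delta_i=\sigma_i^2-w_i$. With $H=\Rh-R$,
\[
 M=L+\diag(\delta)+H,\qquad \delta^+=\delta-h .
\]
Adding a constant to all the $\delta_i$ does not change $P$, $F$ or
$h$.

\subsection{Organization of the Paper}

Section II proves consistency below the threshold. Section III bounds
the number of iterations above it. Section IV presents the two
examples, and Section V concludes. The proofs are in the appendices.

\section{Identifiability and Consistency Below the Threshold}

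\subsection{Identifiability}

The following standard fact is a form of the row condition of Anderson
and Rubin \cite{AR}.

\begin{lemma}\label{l:id}
If $\mu<1/2$, then $R$ is at a positive distance from the set of sums
of a diagonal matrix and a matrix of rank less than $q$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{a:basic}.\end{IEEEproof}

By Lemmas \ref{l:mdl} and \ref{l:id}, $\Pr(\hat q<q)\to0$ whenever
$\mu<1/2$. Consistency therefore depends on whether the iteration finds
a good fit at the true order.

\subsection{Consistency of the Iterative Estimator}

\begin{theorem}\label{t:conv}
Assume one of the following conditions, and define $\gamma<1$
accordingly:
\begin{enumerate}
\item[(a)] $\mu<1/10$ and $\rho<1$, with
$\gamma=\max\{0.96,\ (1+\mu+3\sqrt{\mu(1-\mu)})/2\}$;
\item[(b)] $\mu<1/2$ and $\rho<(1-2\mu)/3$, with
$\gamma=1-(1-2\mu)/8$.
\end{enumerate}
If $\Rh=R$, then $\osc(\delta)\le\gamma^n\rho\lambda$ after $n$
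iterations at order $q$. With sample data, \eqref{mdl} is consistent
provided that at least $1+\log N/(2\log(1/\gamma))$ iterations are run
at order $q$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{a:conv}.\end{IEEEproof}

The proof measures progress by the range of the uncorrected noise
levels instead of the LS cost. It rests on an expression for the update
in which the large eigenvalues of $L$ cancel. This is why arbitrarily
strong sources do not affect the rate.

\section{A Lower Bound on the Number of Iterations}

When the excess noise of a sensor is larger than $\lambda$, the first
eigendecomposition uses a signal component for that sensor and leaves
out the weakest source. The sensor is then fitted almost perfectly, so
its noise estimate hardly changes. This happens for every signal matrix
of small leverage.

\begin{theorem}\label{t:slow}
Let $L$ be any signal correlation matrix with $\mu\le1/100$. Suppose
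that all sensors have the same noise level except for one, whose level
is higher by $\rho\lambda$, where $\rho>1$. Put
\[
 T=\frac{(\rho-1)^3}{20\mu}.
\]
For every $\Rh$ sufficiently close to $R$, the residual at order $q$
exceeds $\lambda/5$ after each of the first $\lfloor T\rfloor$
iterations. Hence $\Pr(\hat q=q)\to0$ if at most $T$ iterations are run
at order $q$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{a:slow}.\end{IEEEproof}

For example, take $100$ unit-gain sensors and one source at $-20$\,dB
per sensor, so that $\lambda$ equals the nominal noise level. If one
sensor has less than twice that level, Theorem \ref{t:conv} applies. If
it has eleven times that level, more than $3600$ iterations are needed.

No bound valid for every $L$ can have a larger order than $T$. Appendix
\ref{a:slow} also shows that for one source, equal gains, exact data
and $\rho-1\ge\sqrt\mu$, the range of $\delta$ falls below $\lambda$
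within $7(\rho-1)^3/\mu+1$ iterations.

\section{Examples of Permanent Failure}

\subsection{Two Sources on a Uniform Linear Array}

Let $p$ be a multiple of $3$, and put
\begin{equation}\label{ula}
 a_i=\sqrt{2/p}\,\cos\frac{\pi i}3,\qquad
 b_i=\sqrt{2/p}\,\sin\frac{\pi i}3,\qquad L=4aa^T+bb^T .
\end{equation}
The vectors $a$ and $b$ are orthonormal, so $\lambda=1$ and $\mu=2/p$.
Moreover $L=AR_sA^H$ with $A=[a+\jmath b,\ a-\jmath b]$ and
$R_s=\frac14\left[\begin{smallmatrix}5&3\\3&5\end{smallmatrix}\right]$.
Thus $L$ describes a half-wavelength uniform linear array receiving two
equal-power sources, with correlation $3/5$, from the directions
$\pm\arcsin(1/3)$.

\begin{theorem}\label{t:ula}
For every $\rho_0>1$ there is $c>0$ with the following property. For
every sufficiently large multiple $p$ of $3$, there are positive noise
levels for \eqref{ula}, with imbalance less than $\rho_0$, such that
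whenever $\|\Rh-R\|\le p^{-5}$:
\begin{enumerate}
\item[(i)] at every order $k\le cp$, the residual is at least $1/2$
after every iteration;
\item[(ii)] at every order $2\le k\le cp$, there are $k-1$ estimated
noise levels that tend to $-\infty$.
\end{enumerate}
Consequently $\Pr(\hat q>cp)\to1$ as $N\to\infty$, for any choice of
the numbers of iterations. This also holds for every true correlation
matrix at distance less than $p^{-5}$ from $R$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{a:ula}.\end{IEEEproof}

The noisy sensors are placed at zeros of $b$. Once they have displaced
$b$ from the estimated signal subspace, the power of $b$ is counted as
noise at the other sensors. This slightly rotates the estimate of $a$.
The rotation gives the updates at the noisy sensors the wrong sign, and
the error grows forever.

Thus the constant $1$ in Theorem \ref{t:conv}(a) cannot be increased,
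even if the leverage is arbitrarily small and the condition number is
$4$. Part (ii) also shows that the convergence asserted in \cite{FP}
does not hold in general.

\subsection{Spurious Local Minima}

One might hope that a run which converges to positive noise levels can
be trusted. The next result shows otherwise. Minimizing the LS cost at
order $q$ over the signal matrix and the common noise floor leaves the
function
\[
 \psi(w)=\|P(M-\nu I)\|_F^2,\qquad \textstyle\sum_iw_i=0 .
\]
Its global minimum is zero when $\Rh=R$.

\begin{theorem}\label{t:local}
For every $q\ge3$ and $p>3q$ there is a $q$-source scenario with
$\mu<q/(p-q)$ and the following property. For every $\Rh$ in a
neighborhood of $R$, the iteration at order $q$ converges to a strict
local minimum of $\psi$ that is not global. The estimated noise levels
are positive, and the residual stays bounded away from zero. Hence
$\Pr(\hat q=q)\to0$, for any choice of the numbers of iterations.
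\end{theorem}
\begin{IEEEproof}See Appendix \ref{a:local}.\end{IEEEproof}

In this example both the imbalance and the condition number are of
order $p$. The minimum is interior, so constraining the noise levels to
be positive does not remove it.

\section{Summary and Concluding Remarks}

For leverage below $1/10$, the descent guarantee of \cite{FP} can be
strengthened to geometric convergence and consistency when the range of
the noise levels is less than the weakest signal eigenvalue. No larger
multiple of that eigenvalue will do. We do not claim that $1/10$ is the
largest leverage for which this holds, and the threshold for
$1/10\le\mu<1/2$ remains open. The neighborhood in Theorem \ref{t:ula}
is small, so permanent failure is a worst-case statement. The slowdown
in Theorem \ref{t:slow} applies to every signal matrix with
$\mu\le1/100$.

The proof of Theorem \ref{t:conv} allows any starting vector, with
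$\rho\lambda$ replaced by the initial value of $\osc(\delta)$. If $w$
is initialized with the diagonal of $\Rh$, as in \cite{ZCW}, the
condition in (a) becomes $\osc(L_{11},\ldots,L_{pp})<\lambda$. This
does not involve the noise, and it holds for \eqref{ula} when $p$ is
large. Running the iteration from both starting points and keeping the
better likelihood is therefore an inexpensive precaution.

\begin{thebibliography}{99}
\bibitem{WK} M. Wax and T. Kailath, ``Detection of signals by
information theoretic criteria,'' {\em IEEE Trans. Acoust., Speech,
Signal Process.}, vol. 33, 1985.
\bibitem{FP} E. Fishler and H. V. Poor, ``Estimation of the number of
sources in unbalanced arrays via information theoretic criteria,''
{\em IEEE Trans. Signal Process.}, vol. 53, 2005.
\bibitem{Harman} H. H. Harman, {\em Modern Factor Analysis}, 3rd ed.
University of Chicago Press, 1976.
\bibitem{Liao} B. Liao, S.-C. Chan, L. Huang, and C. Guo, ``Iterative
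methods for subspace and DOA estimation in nonuniform noise,''
{\em IEEE Trans. Signal Process.}, vol. 64, 2016.
\bibitem{CFZ} V. Ciccone, A. Ferrante, and M. Zorzi, ``An alternating
minimization algorithm for factor analysis,'' arXiv:1806.04433.
\bibitem{ZCW} A. R. Zhang, T. T. Cai, and Y. Wu, ``Heteroskedastic PCA:
Algorithm, optimality, and applications,'' {\em Ann. Statist.},
vol. 50, 2022.
\bibitem{ZC} Y. Zhou and Y. Chen, ``Deflated HeteroPCA: Overcoming the
curse of ill-conditioning in heteroskedastic PCA,'' {\em Ann.
Statist.}, vol. 53, 2025.
\bibitem{SCPW} J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and
A. S. Willsky, ``Diagonal and low-rank matrix decompositions,
correlation matrices, and ellipsoid fitting,'' {\em SIAM J. Matrix
Anal. Appl.}, vol. 33, 2012.
\bibitem{LS} C. Li and A. Shkolnik, ``On minimum trace factor analysis:
An old song sung to a new tune,'' arXiv:2402.02459.
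\bibitem{GLM} R. Ge, J. D. Lee, and T. Ma, ``Matrix completion has no
spurious local minimum,'' in {\em Proc. NIPS}, 2016.
\bibitem{GPRS} E. Gross, S. Petrovi\'c, D. Richards, and D. Stasi,
``The multiple roots phenomenon in maximum likelihood estimation for
factor analysis,'' arXiv:1702.04477.
\bibitem{AR} T. W. Anderson and H. Rubin, ``Statistical inference in
factor analysis,'' in {\em Proc. Third Berkeley Symp.}, vol. 5, 1956.
\bibitem{Ed} J. Edmonds, ``Lehman's switching game and a theorem of
Tutte and Nash-Williams,'' {\em J. Res. Nat. Bur. Standards},
vol. 69B, 1965.
\bibitem{DK} C. Davis and W. M. Kahan, ``The rotation of eigenvectors
by a perturbation. III,'' {\em SIAM J. Numer. Anal.}, vol. 7, 1970.
\end{thebibliography}

\appendices

\section{Proofs of Lemmas \ref{l:mdl} and \ref{l:id}}\label{a:basic}

Up to a term independent of $k$, the criterion \eqref{mdl} is the
penalty plus $N\sum_i(x_i-1-\log x_i)$, where the $x_i$ are the
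eigenvalues of $R_k^{-1}\Rh$. This sum is nonnegative. For $\Rh$ near
$R$, it is bounded away from zero if the residual is at least $c$, and
it is $O(\|\Rh-R_k\|^2)$ for small residuals. At order $p-1$ we have
$F=0$, so the criterion there is $O(\log N)$. This proves (i). In (ii),
the criterion at order $k$ is its penalty plus $O_P(1)$, and every
higher order has a penalty larger by at least $\frac12\log N$. This
proves Lemma \ref{l:mdl}.

For Lemma \ref{l:id}, write $L=V\Lambda V^H$, where $V$ has $q$
orthonormal columns. Edmonds' theorem \cite{Ed} states that $p$ vectors
of rank $q$ contain two disjoint bases if $p-|B|\ge2(q-r)$ for every
subset $B$, where $r$ is the rank of $B$. For a set $B$ of rows of $V$
we have $\sum_{i\in B}\Pi_{ii}=\|V_B\|_F^2\le r$, and so
$\mu(p-|B|)\ge q-r$. Hence there are disjoint bases $B_1,B_2$. The
$q\times q$ submatrix $V_{B_1}\Lambda V_{B_2}^H$ of $R$ is nonsingular
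and contains no diagonal entry of $R$. Its smallest singular value is a
lower bound on the distance in the lemma.

\section{Proof of Theorem \ref{t:conv}}\label{a:conv}

We need two lemmas. The first is used again in the next two appendices.

\begin{lemma}\label{l:step}
Let $M=S+X$, where $S\succeq0$ and $X$ is real and diagonal. Fix $i$,
put $t=X_{ii}$, let $g$ be the projection of $e_i$ onto the range of
$S$, and put $r_i=e_i^HPSg$. Then
\begin{equation}\label{id1}
 (t-h_i)-\nu=(t-\nu)Q_{ii}-r_i .
\end{equation}
Suppose that the $k$ largest eigenvalues of $M$ exceed $t$. Put
$Y=X-tI$, and let $Z\succeq0$ be the inverse of $M-tI$ on the range of
$Q$ and zero on the range of $P$. Then
\begin{equation}\label{id2}
 Qe_i=Qg-ZYg,\qquad r_i=g^H(PSP+QYQ-YZY)g .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $(M-tI)e_i=Sg$. Thus $h_i=r_i+(t-\nu)P_{ii}$, which is
\eqref{id1}. Also $Qe_i=ZSg$, and therefore $r_i=g^H(S-SZS)g$.
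Substituting $S=(M-tI)-Y$ gives $ZS=Q-ZY$ and
\[
 S-SZS=P(M-tI)-Y+QY+YQ-YZY=PSP+QYQ-YZY .
\]
\end{IEEEproof}

Scale so that $\lambda=1$, and first take $H=0$. Shift $\delta$ so that
its entries lie in $[0,s]$, where $s=\osc(\delta)<1$, and put
$X=\diag(\delta)$. The $q$ largest eigenvalues of $M=L+X$ are at least
$1$. The others, and hence $\nu$, lie in $[0,s]$. Define
$\theta,\phi\in[0,\pi/4)$ by $\sin2\theta=s$ and $\sin^2\phi=\mu$. The
next lemma is a weighted form of the $\sin2\theta$ bound of Davis and
Kahan \cite{DK}.

\begin{lemma}\label{l:angle}
We have $\|PLP\|\le\sin^2\theta\le s^2/2$, $\|LP\|\le s/\sqrt2$, and
$\|Pe_i\|\ge\cos(\theta+\phi)$ for every $i$.
\end{lemma}

\begin{IEEEproof}
Let $v$ be a unit eigenvector of $PLP$, in the range of $P$, with
eigenvalue $\alpha=\|PLP\|$. Put $m=v^HXv$, so that $\alpha+m\le s$.
Since $L^2\succeq L$ and $QLP=-QXP$,
\[
 \alpha\le\|Lv\|^2=\alpha^2+\|QXv\|^2
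 \le\alpha^2+\|Xv\|^2-m^2\le\alpha^2+m(s-m).
\]
If $\alpha\ge1/2$, then $m<1-\alpha\le1/2$, and
$m(s-m)\le m(1-m)<\alpha(1-\alpha)$, a contradiction. Hence
$\alpha<1/2$ and $\alpha(1-\alpha)\le s^2/4$. It follows that
$\alpha\le\sin^2\theta\le s^2/2$.

Next, $\|QXP\|=\|Q(X-\frac s2I)P\|\le s/2$, so
$\|LP\|^2\le\sin^4\theta+s^2/4=\sin^2\theta$. Finally, $L\succeq\Pi$
gives $\|\Pi P\|\le\sin\theta$. The range of $P$ and the kernel of
$\Pi$ have equal dimension, so their largest principal angle is at most
$\theta$. The angle between $e_i$ and that kernel is at most $\phi$.
\end{IEEEproof}

We now show that $\osc(\delta^+)\le\gamma s$.

{\em Case (a).} Put $x=\sqrt\mu$ and $u_i=\|Pe_i\|$, and apply Lemma
\ref{l:step} with $S=L$ and $t=\delta_i$. The definition of $r_i$ gives
$|r_i|\le sxu_i/\sqrt2$. The matrix $PLP+QYQ$ is block diagonal with
respect to $P$ and $Q$ and is at most $sI$, so \eqref{id2} gives
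$r_i\le\mu s$. It also gives $(1-t)\|Qe_i\|\le(1-t+s)x\le2x$. Since
$\nu-t\le\nu(1-t)$ and $Q_{ii}\le\|Qe_i\|$, we obtain
$(\nu-t)Q_{ii}\le2x\nu$. Thus, by \eqref{id1},
\[
 -2x\nu-\mu s\ \le\ \delta_i^+-\nu\ \le\
 (s-\nu)(1-u_i^2)+sxu_i/\sqrt2 .
\]
The lower bound does not depend on $i$. The difference between the two
bounds is affine in $\nu\in[0,s]$, so it suffices to check the
endpoints. At $\nu=s$ it is at most $s(x/\sqrt2+2x+\mu)\le0.96s$. At
$\nu=0$ it is $s(1-u_i^2+xu_i/\sqrt2+\mu)$. This expression decreases
in $u_i$ over the permitted range
$u_i\ge\cos(\pi/4+\phi)=(\sqrt{1-\mu}-x)/\sqrt2$. Its maximum is
therefore $s(1+\mu+3\sqrt{\mu(1-\mu)})/2$.

{\em Case (b).} Put $\epsilon=1-2\mu$ and $z=\cos^2(\theta+\phi)$, and
suppose that $s\le\epsilon/3$. Then $P_{ii}\ge z$, and
$2z-1\ge\epsilon\sqrt{1-s^2}-s\ge0.6\epsilon$. From
$F=PLP+P(X-\nu I)P$ we get
\[
 \delta_i^+-\nu=(\delta_i-\nu)(1-P_{ii}^2)
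 -\sum_{j\ne i}(\delta_j-\nu)|P_{ij}|^2-(PLP)_{ii}.
\]
Here $\sum_{j\ne i}|P_{ij}|^2=P_{ii}(1-P_{ii})\le z(1-z)$. The three
terms lie in intervals, independent of $i$, of lengths $s(1-z^2)$,
$sz(1-z)$ and $s^2/2$. Consequently
\[
 \osc(\delta^+)\le s\,[1-z(2z-1)+s/2]
 \le s\,[1-0.3\epsilon+\epsilon/6]\le\gamma s .
\]

{\em Sample data.} Choose $s_0>\rho$ with $s_0<1$ in case (a) and
$s_0\le\epsilon/3$ in case (b). Modulo shifts, the set
$\{\osc(\delta)\le s_0\}$ is compact, and on it the spectral gap is at
least $1-s_0$. Hence there is $C$ such that
$\osc(\delta^+)\le\gamma\osc(\delta)+C\|H\|$ for small $H$. The set is
therefore invariant for small $H$, and after $n$ steps
$\osc(\delta)\le\gamma^n\rho+C\|H\|/(1-\gamma)$. The next residual is
at most $2\|F\|\le2\osc(\delta)+4\|H\|$. This is $O_P(N^{-1/2})$ once
$\gamma^n\le N^{-1/2}$. Lemmas \ref{l:mdl} and \ref{l:id} complete the
proof.

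\section{Proof of Theorem \ref{t:slow}}\label{a:slow}

Take $\lambda=1$, let sensor $1$ be the noisy one, and first let $H=0$.
Put $\tau=\rho-1$ and $\eta=3\mu\le0.03$. We may assume $T\ge1$, which
gives $\mu/\tau\le0.02$ and $\mu/\tau^2\le0.03$. Also $p\ge100q$.

Before each step, shift $\delta$ so that $\delta_2,\ldots,\delta_p$
have mean zero, and write $s=\delta_1$. We show by induction that,
during the first $\lfloor T\rfloor$ steps,
\begin{equation}\label{inv}
 \osc(\delta_2,\ldots,\delta_p)\le\eta,\qquad s\ge1+\tau/2 .
\end{equation}
Write $M=S+X$, with $S=L+se_1e_1^H$ and
$X=\diag(0,\delta_2,\ldots,\delta_p)$. Let $d_-\le0\le d_+$ be the
extreme diagonal entries of $X$. By interlacing, the $q$ largest
eigenvalues of $M$ are at least $1+d_-$, and the others lie in
$[d_-,1+d_+]$.

For $i\ne1$, the vector $g$ of Lemma \ref{l:step} satisfies
\[
 \|g\|^2=\Pi_{ii}+\frac{|\Pi_{i1}|^2}{1-\Pi_{11}}
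 \le\mu':=\frac{\mu}{1-\mu}.
\]
We have $\|Y\|\le\eta$, $\|Z\|\le1/(1-\eta)$ and
$0\preceq PSP\preceq(1+\eta)P$. Hence \eqref{id2} gives
\[
 Q_{ii}\le\frac{\mu'}{(1-\eta)^2},\qquad
 -\frac{\mu'\eta}{1-\eta}\le r_i\le\mu'(1+\eta).
\]
Since $\delta_i-\nu\in[-1-\eta,\eta]$, identity \eqref{id1} yields
\[
 \osc(\delta_2^+,\ldots,\delta_p^+)\le
 \mu'\Big[\frac{1+2\eta}{(1-\eta)^2}+1+\eta+\frac{\eta}{1-\eta}\Big]
 <3\mu .
\]

For the noisy sensor we use the identity
$(M-s(1-\Pi_{11})I)e_1=S\Pi e_1$. We have
$\|PS\|\le\|P(M-d_+I)\|+\|X-d_+I\|\le1+\eta$, and
$s(1-\mu)-1-\eta\ge0.4\tau$. Applying $P$ to the identity gives
\[
 \|Pe_1\|\le\frac{(1+\eta)\sqrt\mu}{0.4\tau},\qquad
 |h_1|\le(1+\eta)\|Pe_1\|^2\le\frac{7\mu}{\tau^2}.
\]
Because $\sum_ih_i=0$, the new value of $s$ is $s-h_1p/(p-1)$. In at
most $T$ steps, $s$ decreases by at most $8\mu T/\tau^2=0.4\tau$. This
proves \eqref{inv}.

Next, $S\succeq\Pi+e_1e_1^H$, so the $(q+1)$st largest eigenvalue of
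$S$ is at least $1-\sqrt\mu$. Its smallest eigenvalue is zero. Thus
$\|F\|\ge(1-\sqrt\mu-\eta)/2\ge0.43$. On the other hand,
$|h_1|\le0.21$, and $|h_i|\le2\eta+|h_1|/(p-1)\le0.21$ for $i\ne1$. The
residual is therefore at least $0.22$.

These bounds hold however ties are broken. If the theorem failed along
a sequence $H\to0$, the finitely many projectors involved would
converge along a subsequence. Their limits would give a run with $H=0$
and a residual of at most $1/5$, a contradiction. The statement about
$\hat q$ follows from Lemma \ref{l:mdl}(i).

We finally verify the matching upper bound stated in Section III. For
$q=1$, $\Pi_{ii}=\mu=1/p$ and $H=0$, symmetry keeps $X=0$. The only
nonzero eigenvalue of $PM$ is $l=(1+s-y)/2$, where
$y^2=(s-1)^2+4s\mu$. Moreover $h_1=lP_{11}(p-2)/(p-1)$, and
\[
 P_{11}=\frac{dl}{ds}=\frac12\Big(1-\frac{s-1+2\mu}{y}\Big)
 \ge\frac{\mu(1-\mu)}{y^2}.
\]
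If $1\le s\le\rho$ and $\tau\ge\sqrt\mu$, then $l\ge0.9$ and
$y^2\le6\tau^2$. Each step therefore decreases $s$ by at least
$\mu/(7\tau^2)$, and by less than $1$, until $0<s<1$.

\section{Proof of Theorem \ref{t:ula}}\label{a:ula}

Put $\epsilon=\min(\rho_0-1,1)/4$ and $K=\lfloor cp\rfloor$. Constants
in $O(\cdot)$ depend only on $\epsilon$, and for vectors and matrices
the notation refers to the norm. We choose $c$ small in terms of
$\epsilon$, and then take $p$ large.

Call sensor $i$ a {\em node} if $3$ divides $i$. At a node,
$a_i^2=2/p$ and $b_i=0$. Elsewhere, $a_i^2=1/(2p)$ and
$b_i^2=3/(2p)$. Give every sensor the noise level $1$, and at $2K$
nodes add the amounts
\[
 1+2\epsilon+\epsilon m/(2K),\qquad m=1,\ldots,2K .
\]
The imbalance is $1+3\epsilon<\rho_0$. At order $0$ the residual is the
norm of the off-diagonal part of $\Rh$, which exceeds $3$. Fix an order
$1\le k\le K$, and let $J$ consist of the $k-1$ noisiest sensors.

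\subsection{The First Iteration}

Subtract the common level $1$ from $\delta$, put $X=\diag(\delta)$, and
first let $H=0$. Let $z_0\in(1,2)$ lie $\epsilon/(4K)$ above the $k$th
largest $\delta_i$. For $z=z_0+\jmath y$, consider
\[
 G(z)=1+4\sum_i\frac{a_i^2}{\delta_i-z}.
\]
The sensors with $\delta_i=0$ carry at least $0.9$ of $\|a\|^2$. The
noisy sensors contribute a nonpositive real part, since each level
above $z_0$ has a mirror image below it. There are three cases:
\begin{itemize}
\item if $|y|\le1$, then
$\operatorname{Re}G\le1-3.6z_0/(z_0^2+1)\le-0.4$;
\item if $1\le|y|\le8$, then
$|\operatorname{Im}G|\ge3.6|y|/(4+y^2)\ge0.4$;
\item if $|y|\ge8$, then $|G-1|\le1/2$.
\end{itemize}
Thus $|G|\ge0.4$ on the whole line. Since $G(z_0)<0$, interlacing and
the determinant formula for a rank-one update show that $X+4aa^T$ has
exactly $k$ eigenvalues above $z_0$. The vector $b$ is in its kernel,
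so adding $bb^T$ leaves these eigenvalues and their eigenvectors
unchanged, and creates no other eigenvalue above $z_0$.

The resolvents of $X+4aa^T$ and $X$ differ by
$-4(X-zI)^{-1}aa^T(X-zI)^{-1}/G(z)$. Integrating along the line gives
\[
 |Q_{ii}-{\bf1}_{\{i\in J\}}|\le\frac{5a_i^2}{|\delta_i-z_0|}=O(K/p).
\]
The same formula bounds the resolvent at $z_0$ by $O(p^2)$. Hence a
perturbation with $\|H\|\le p^{-5}$ changes $P$ and $F$ by $O(p^{-3})$
\cite{DK}.

Put $\xi=K/p+p^{-1/2}$. For $H=0$ we have
$|r_i|\le\|Le_i\|=O(\xi)$ and $0\le\nu\le\tr M/(p-k)=O(\xi)$. By
\eqref{id1}, with or without the perturbation,
\begin{equation}\label{first}
 \delta_j^+=\delta_j+O(\xi)\quad(j\in J),\qquad
 \delta_i^+=O(\xi)\quad(i\notin J).
\end{equation}
Since $b$ vanishes at the noisy sensors,
$b^T(F-\diag(h))b=1-O(\xi)$. The first residual is thus at least $1/2$.

\subsection{The Later Iterations}

Before each later step, shift $\delta$ so that
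$\sum_{i\notin J}(\delta_i+b_i^2)=0$. Write $s_j=\delta_j$ for
$j\in J$. Put $d_i=\delta_i$ for $i\notin J$ and $d_j=0$ for $j\in J$.
Since $\sum_ih_i=0$, a step followed by this shift gives
\begin{equation}\label{supdate}
 s_j^+=s_j-h_j-\frac1{p-|J|}\sum_{m\in J}h_m .
\end{equation}

\begin{lemma}\label{l:trap}
Suppose that $s_j\ge1+\epsilon$ for all $j\in J$, that
$\|H\|\le p^{-5}$, and that $\eta=\max_i|d_i|$, $K/p$ and $1/p$ are
sufficiently small in terms of $\epsilon$.
\begin{enumerate}
\item[(a)] The residual is at least $1/2$, $h_j=O(1/p)$ for $j\in J$,
and $d_i^+=-b_i^2+O(\eta/p+p^{-2})$ for all $i$.
\item[(b)] If $d_i=-b_i^2+O(p^{-2})$ for all $i$, then
$h_j\le-1/(4p^4s_j^2)$ for every $j\in J$.
\end{enumerate}
No upper bound on the $s_j$ is assumed.
\end{lemma}

\begin{IEEEproof}
Write $M=S+X+H$, where now $S=L+\sum_{j\in J}s_je_je_j^T$ and
$X=\diag(d)$. Let $\bar a$ be $a$ with its entries in $J$ set to zero,
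and put $\omega=\|\bar a\|^2=1-2|J|/p$. The range of $S$ has the
orthogonal basis $b$, $\bar a$, $e_j$ ($j\in J$), and $Sb=b$. The
nonzero eigenvalues of $aa^T+\sum_{j\in J}e_je_j^T$ are at least
$1-\sqrt{1-\omega}$. Hence the other $k$ nonzero eigenvalues of $S$ are
at least $(1+\epsilon)(1-\sqrt{1-\omega})\ge1+\epsilon/2$.

For $j\in J$ put $c_j=(M-s_jI)e_j=4a_ja+He_j$. Summing over the
eigenpairs $(l,v)$ of $M$ in the range of $P$, we have
\begin{equation}\label{hj}
 h_j=\sum_{(l,v)}\frac{l-\nu}{(s_j-l)^2}\,|v^Hc_j|^2 .
\end{equation}
In particular, $h_j=O(1/p)$. The quantities $P$, $PM$ and $s_j^2h_j$
are Cauchy integrals over the contour at distance $\epsilon/4$ from
$[0,1]$. On this contour the resolvent and $s_j/(s_j-z)$ are $O(1)$.
Thus $H$ changes these quantities, as well as $\nu$ and $h$, by
$O(p^{-5})$. We may therefore set $H=0$, provided we prove (b) with $2$
in place of $4$.

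The same contour gives $PM=bb^T+O(\eta)$, and hence
$PSP=bb^T+O(\eta)$. Also $\nu=O(\eta+1/p)$. Therefore
$F-\diag(h)=bb^T+O(\eta+1/p)$, which bounds the residual. For
$i\notin J$, Lemma \ref{l:step} applies with
$g=b_ib+a_i\bar a/\omega$, and gives
\begin{equation}\label{bulk}
 Q_{ii}=O(1/p),\qquad r_i=b_i^2+O(\eta/p).
\end{equation}
By \eqref{id1}, $\delta_i^+=\nu-b_i^2+O(\eta/p+p^{-2})$. Shifting
proves (a).

Now assume the hypothesis of (b), so that $\|X\|=O(1/p)$. One eigenpair
in \eqref{hj} has $l=1+O(1/p)$ and $v=b+O(1/p)$. All the others have
$l=O(1/p)$; let $P_0$ project onto their span. For any of these
eigenpairs, $v^He_j=-4a_jv^Ha/(s_j-l)$. Substituting this and
$M\bar a=4\omega a+Xa$ into $v^H(M-lI)\bar a=0$ yields
\begin{equation}\label{chi}
 \chi(l)\,v^Ha=-v^HXa,\qquad
 \chi(l)=4\omega-l\Big(1+4\sum_{j\in J}\frac{a_j^2}{s_j-l}\Big).
\end{equation}
We have $\chi(l)\ge2$ for the eigenvalue near $1$, and
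$\chi(l)=4\omega+O(1/p)$ for the others. It follows that
$\|Pa\|=O(1/p)$ and $P_{jj}=O(p^{-3})$ for $j\in J$. Together with
\eqref{bulk}, this gives
\[
 (p-k)\nu=\sum_{i\notin J}(d_iP_{ii}+r_i)+\sum_{j\in J}(PM)_{jj}
 =O(1/p),
\]
so $\nu=O(p^{-2})$.

Let $a'$ be $a$ with its entries at all nodes set to zero. Then
$\|a'\|^2=1/3$, $b^Ta'=0$, and $Xa=-\frac3{2p}a'+O(p^{-2})$. Thus the
eigenvector near $b$ has $v^HXa=O(p^{-2})$. From \eqref{hj} and
\eqref{chi} we obtain
\begin{equation}\label{main}
 s_j^2h_j=\frac{a_j^2}{\omega^2}
 \big[(Xa)^TP_0MP_0(Xa)+O(p^{-4})\big].
\end{equation}
Since $S\preceq S^2$ and $SP_0=(M-X)P_0=O(1/p)$, we have
$P_0MP_0=P_0XP_0+O(p^{-2})$. Also, $P_0$ is within $O(1/p)$ of the
projector onto the kernel of $S$. That projector maps $a'$ to
$a'-\bar a/(3\omega)$, which agrees with $(1-1/(3\omega))a'$ away from
the nodes. The bracket in \eqref{main} is therefore
\[
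 -\Big(\frac3{2p}\Big)^3\,\frac13\Big(1-\frac1{3\omega}\Big)^2
 +O(p^{-4}).
\]
As $2/3\le\omega\le1$, this is at most $-1/(4p^3)$ for large $p$. Since
$a_j^2=2/p$, we conclude that $s_j^2h_j\le-1/(2p^4)$.
\end{IEEEproof}

By \eqref{first}, after the first iteration $\eta=O(\xi)$ and
$s_j\ge1+2\epsilon-O(\xi)$. By Lemma \ref{l:trap}(a), after the second
iteration $\eta\le2/p$, and after the third $d_i=-b_i^2+O(p^{-2})$.
These two steps change each $s_j$ by $O(1/p)$. From then on, part (a)
preserves both estimates on $d$, with a fixed constant, and part (b)
and \eqref{supdate} give
\[
 s_j^+\ge s_j+\frac1{4p^4s_j^2}.
\]
The hypotheses of the lemma thus hold at every later step, which proves
(i). Moreover $s_j\to\infty$. The estimated noise level of sensor
$j\in J$ is $\sigma_j^2-(\delta_j-h_j-\nu)=\sigma_j^2-s_j+O(1)$, which
proves (ii). The statement about $\hat q$ follows from Lemma
\ref{l:mdl}(i).

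\section{Proof of Theorem \ref{t:local}}\label{a:local}

Split the sensors into groups of sizes $q$ and $m=p-q>2q$. Let
$[b,\,U]$ consist of $q$ distinct columns of the unitary $m\times m$
Fourier matrix, where $b$ is a single column. Put
\[
 \kappa=q/m,\qquad s=2m,\qquad \beta=s/(s+\kappa).
\]
Let $\Gamma$ be a $q\times(q-1)$ matrix with $\Gamma^H\Gamma=\kappa I$
whose columns are orthogonal to the all-ones vector. Define
\[
 L=\beta(m-q+1)\begin{bmatrix}0\\b\end{bmatrix}
 \begin{bmatrix}0\\b\end{bmatrix}^H
 +\begin{bmatrix}\Gamma\\U\end{bmatrix}
 \begin{bmatrix}\Gamma\\U\end{bmatrix}^H .
\]
This matrix has rank $q$. In the two groups, $\Pi_{ii}$ equals
$\kappa(1-1/q)/(1+\kappa)$ and $1/m+(q-1)/(m(1+\kappa))$,
respectively. Both values are less than $q/m$.

Give the groups the noise levels $2+s$ and $2-\beta$. Then $R=2I+B+E$,
where
\[
 B=\begin{bmatrix}\Gamma\Gamma^H+sI&\Gamma U^H\\
 U\Gamma^H&(1-\beta)UU^H\end{bmatrix},\qquad
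 E=\beta\begin{bmatrix}0&0\\0&(m-q+1)bb^H+UU^H-I\end{bmatrix}.
\]
The Schur complement of the first block of $B$ is zero. Hence $B$ is
positive semidefinite of rank $q$, and its nonzero eigenvalues are at
least $s$. We have $BE=0$, and $E$ has zero diagonal. Its only positive
eigenvalue is $\beta(m-q)<s/2$, with eigenvector $(0,b)$. For $\Rh=R$
and $w=0$, it follows that $P$ projects onto the kernel of $B$,
$\nu=2$, $F=E\ne0$ and $h=0$. Thus $w=0$ is a fixed point, and every
estimated noise level is $2$.

Near this point the spectral gap makes $\psi$ smooth in $w$ and $\Rh$,
with $\nabla\psi=-2h$. Let $x\ne0$ be a real vector with zero sum, and
let $X=\diag(x)-tI$, with $t$ chosen so that $\tr(PX)=0$. Then $X\ne0$.
Denote the eigenpairs of $B+E$ by $(l_i,v_i)$, in decreasing order.
Second-order eigenvalue perturbation gives
\[
 \tfrac12x^T\nabla^2\psi\,x=\|PXP\|_F^2
 -2\sum_{i\le q<j}\frac{l_j}{l_i-l_j}\,|v_i^HXv_j|^2
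 \ \ge\ \|PXP\|_F^2-\frac2m\|X_2\|_F^2 ,
\]
where $X_1,X_2$ are the two diagonal blocks of $X$. The inequality
holds because only one $l_j$ in the sum is positive, its ratios are at
most $1$, and $\|X_2b\|^2=\|X_2\|_F^2/m$.

The kernel of $B$ contains every vector $(0,y)$ with $U^Hy=0$.
Therefore
\[
 \|PXP\|_F^2\ge\|(I-UU^H)X_2(I-UU^H)\|_F^2
 \ge\Big(1-\frac{2(q-1)}m\Big)\|X_2\|_F^2 .
\]
Since $m>2q$, the quadratic form is positive if $X_2\ne0$. Suppose that
$X_2=0$. The kernel of $B$ also contains every vector
$(-\Gamma y/(s+\kappa),\,Uy)$, so $PXP=0$ would imply
$\Gamma^HX_1\Gamma=0$. But
\[
 \kappa^{-2}\|\Gamma^HX_1\Gamma\|_F^2\ge(1-2/q)\|X_1\|_F^2>0 .
\]
The Hessian is thus positive definite on the zero-sum hyperplane.

The function $\psi(w)-\|w\|^2$ is an infimum of affine functions of
$w$, so $\nabla^2\psi\preceq2I$. The derivative of the iteration
$w\mapsto w-\frac12\nabla\psi(w)$ on the hyperplane therefore has norm
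less than $1$ at $w=0$. For all $\Rh$ near $R$, the iteration is a
contraction of a small closed ball about $0$ into itself. Its fixed
point is a strict local minimum of $\psi$. If the ball and the
neighborhood of $R$ are small enough, the estimated noise levels stay
near $2$ and the residual stays above $\|E\|/2$. The infimum of $\psi$
is at most $\|\Rh-R\|_F^2$, so this minimum is not global. Lemma
\ref{l:mdl}(i) completes the proof.

\end{document}
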